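# Too many autoregressions? Risk and overfitting for the FIC with a nonparametric alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The focused information criterion (FIC) of Hermansen, Hjort and Jullum compares parametric models for a stationary Gaussian series with the integrated periodogram. We ask how it behaves when the candidates are the autoregressions of orders $0,\dots,m$, so that many of them are correct. Suppose that the focus parameter is a linear spectral functional, that the series is an autoregression, and that the orders below the true one are biased for this focus. We show that the superfluous orders never increase the limiting mean squared error of the selected estimator. That error is at most $v_{\rm pm}+\rho(v_{\rm np}-v_{\rm pm})$, in terms of the parametric and nonparametric variances, with the sharp constant $\rho=P(\chi_3^2>2)\approx0.572$. For the power in a frequency band, the limiting probability that the periodogram is selected decays as $m^{-\theta}$, where $\theta\approx1.269$ comes from a zero of the parabolic cylinder function. When $m$ diverges with the sample size, the limiting tail of the selected order has the same exponent, corresponding to finite mean and infinite variance. No bound on the growth of $m$ is needed, and $m=\infty$ is allowed.

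## 1. Introduction and summary

The focused information criterion of Claeskens and Hjort (2003) ranks models by the estimated mean squared error with which they estimate a given quantity. Jullum and Hjort (2017) allowed a nonparametric estimator to take part in the comparison. Hermansen, Hjort and Jullum (2015), below HHJ, did the same for stationary Gaussian series. With $g$ the spectral density, their basic focus parameters are

$$\mu=\int_{-\pi}^{\pi}h(\omega)g(\omega)\,d\omega .\tag{1.1}$$

Their leading example is the power in a frequency band, where $h$ is an indicator. The nonparametric estimator replaces $g$ by the raw periodogram.

In their Section 6.1, HHJ consider one correct parametric candidate, the others being biased. They find that the periodogram is selected with limiting probability $P(\chi_1^2>2)\approx0.157$. Their candidates are mostly autoregressions, however, and when one autoregression is correct, so are all those of higher order. For a given series, the autoregressive estimates of $\mu$ also converge to the periodogram estimate as the order grows. The higher orders thus fill the gap between the two contestants. What happens when they are admitted?

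We answer this for an autoregression of order $p_0$ whose lower order approximations are biased for $\mu$. The candidates are the orders $0,\dots,m$ and the periodogram.

Our first main result concerns risk. Searching among more models might be expected to cost precision, but here it does not. For every $m\ge p_0$, the selected estimator satisfies

$$\lim_{n\to\infty} n\,{\rm E}(\hat\mu_{\rm FIC}-\mu)^2\le v_{p_0}+\rho\,(v_{\rm np}-v_{p_0}),\qquad \rho=P(\chi^2_3>2)=0.5724\ldots,\tag{1.2}$$

where $v_{p_0}$ and $v_{\rm np}$ are the limiting variances for the true model and for the periodogram. Equality holds for $m=p_0$. The inequality is strict as soon as a superfluous candidate has variance strictly between $v_{p_0}$ and $v_{\rm np}$.

Our second main result concerns the model selected. Let $h$ be piecewise smooth with at least one jump, as for band power. The probability $0.157$ is then replaced by a number $\pi_m$ with

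$$\pi_m\sim C_0\,m^{-\theta},\qquad \theta\approx1.269.\tag{1.3}$$

Here $\theta$ is the smallest positive root of $D_{2\theta}(\sqrt2)=0$, with $D_\nu$ the parabolic cylinder function. If $m$ diverges with $n$, the large-sample probability of selecting an order above $k$ is asymptotic to $\Lambda\pi_k$ as $k\to\infty$. Neither $\theta$ nor the constant $\Lambda>1$ depends on $g$ or $h$.

For finite lists of parametric models, limit distributions after selection were given by Hjort and Claeskens (2003). Cunen and Hjort (2020) compare the resulting risks for several versions of the FIC, and Claeskens and Hjort (2026) review the area. Claeskens, Croux and Van Kerckhoven (2007) use the FIC for autoregressive prediction, with a slowly growing maximal order. We know of no earlier result like (1.2) or (1.3). For the AIC, the limit law of the selected order is due to Shibata (1976); see also Woodroofe (1982). Its tail is exponentially small.

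Exponents of the type in (1.3) are classical for square-root boundaries (Breiman, 1967; Uchiyama, 1980). Denisov, Sakhanenko, Terveer and Wachtel (2025) obtain exact asymptotics for walks with identically distributed steps above one such boundary. Our walk has unequal steps and may jump between two boundaries, and the tail of the order involves a random shift of these boundaries. We therefore give a separate argument.

Section 2 works out the FIC scores and bounds them at arbitrarily high orders. Section 3 reduces the selection to a minimisation along a Brownian path. The two main results are proved in Sections 4 and 5. Section 6 treats series for which every autoregression is biased, and Section 7 contains concluding remarks.

## 2. Estimation and approximations

Throughout, $y_1,\dots,y_n$ come from a zero-mean stationary Gaussian process with $g>0$ and $\sum_k k\,|{\rm cov}(Y_0,Y_k)|<\infty$. The function $h$ is bounded and piecewise continuous, with finitely many jumps, and without loss of generality even. Integrals over frequency are over $[-\pi,\pi]$, and $C$ denotes constants depending at most on $g$ and $h$.

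Let $I_n(\omega)=(2\pi n)^{-1}|\sum_{t\le n}y_te^{i\omega t}|^2$. Each moment of $I_n(\omega)$ is bounded uniformly in $n$ and $\omega$. For functions $u$ of the same type as $h$ we use the standard limits

$$\sqrt n\int u\,(I_n-g)\to_d{\rm N}\Big(0,\,4\pi\int u^2g^2\Big),\qquad \int u\,I_n^2\to_p2\int u\,g^2;\tag{2.1}$$

see Avram (1988), Taniguchi (1980) and Deo and Chen (2000). The first holds jointly for finitely many $u$. Its left side is a quadratic function of Gaussian variables with bounded mean and variance, so it has bounded moments of every order.

### 2.1. The FIC scores for autoregressions

Let $\mathcal T_p$ be the span of the components of $e=(1,\cos\omega,\dots,\cos p\omega)^{\rm t}$. The AR($p$) model consists of the positive $f$ with $1/f\in\mathcal T_p$. Its Whittle fit $\hat f_p$ is the Yule–Walker fit. This exists for every $p$, including $p\ge n$, and is characterised by

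$$\int q\,\hat f_p=\int q\,I_n\qquad\text{for all }q\in\mathcal T_p.\tag{2.2}$$

The least false density $f_p$ solves the same equations with $g$ in place of $I_n$. Put

$$\hat\mu_p=\int h\hat f_p,\qquad\hat\mu_{\rm np}=\int hI_n,\qquad\hat b_p=\hat\mu_p-\hat\mu_{\rm np},\qquad b_p=\int h(f_p-g).$$

Let $h_p$ and $\hat h_p$ be the orthogonal projections of $h$ on $\mathcal T_p$, in $L^2(f_p^2\,d\omega)$ and $L^2(\hat f_p^2\,d\omega)$ respectively.

Write $1/f=\vartheta^{\rm t}e$, so that $\nabla f=-f^2e$. The delta method applied to (2.2) gives, for fixed $p$,

$$\hat\mu_p-\mu-b_p=\int h_p(I_n-g)+o_p(n^{-1/2}).\tag{2.3}$$

In this parametrisation the matrices of HHJ are $J=(4\pi)^{-1}\int f_p^2ee^{\rm t}$ and $K=(4\pi)^{-1}\int g^2ee^{\rm t}$. Their limiting variances for $\hat\mu_{\rm np}$, $\hat\mu_p$ and $\hat b_p$ become

$$v_{\rm np}=4\pi\int h^2g^2,\qquad v_p=4\pi\int h_p^2g^2,\qquad\kappa_p=4\pi\int(h-h_p)^2g^2 .$$

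Following HHJ, we estimate these by substituting $\hat f_p$ for $f_p$ and $I_n^2/2$ for $g^2$:

$$\hat v_{\rm np}=2\pi\int h^2I_n^2,\qquad\hat v_p=2\pi\int\hat h_p^2I_n^2,\qquad\hat\kappa_p=2\pi\int(h-\hat h_p)^2I_n^2 .$$

For fixed $p$ these are consistent, by (2.1). The criterion compares the scores

$$S_p=n({\rm FIC}_p-{\rm FIC}_{\rm np})=\max(n\hat b_p^2-\hat\kappa_p,0)+\hat v_p-\hat v_{\rm np}.\tag{2.4}$$

We give the periodogram the index $\infty$, with $\hat\mu_\infty=\hat\mu_{\rm np}$ and $S_\infty=\hat b_\infty=0$. For a maximal order $m$, let $\hat p$ be the smallest minimiser of $S_p$ over $\{p:p\le m\}\cup\{\infty\}$, and put $\hat\mu_{\rm FIC}=\hat\mu_{\hat p}$.

### 2.2. Very high orders

When $p$ is comparable with $n$, we cannot treat $\hat f_p$ as an approximation to $g$. The following bound on the scores does not require this.

**Proposition 1.** *There are random variables $\eta_{n,M}\ge0$, for $M=0,1,\dots$, such that*

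$$S_p\ge\tfrac12n\hat b_p^2-\eta_{n,M}\qquad\text{for all }p\ge M.\tag{2.5}$$

*The quantity $\sup_n{\rm E}\,\eta_{n,M}^2$ is finite and tends to zero as $M\to\infty$. Also $\eta_{n,M}\to0$ as $M\to\infty$ for each fixed series.*

*Proof.* Since $h$ is even and Riemann integrable, there are $q_M^\pm\in\mathcal T_M$ with $q_M^-\le h\le q_M^+$ and $\varepsilon_M=\int(q_M^+-q_M^-)\to0$.

With $z=e^{i\omega}$, the density $\hat f_p$ is proportional to $|a(z)|^{-2}$, for a polynomial $a$ of degree at most $p$ with no zeros in the closed unit disc. Let $H^2$ be the closed span of $1,z,z^2,\dots$ in $L^2(d\omega)$, and let $\Pi_+$ be the projection on it. The function $\Theta=z^{p+1}\bar a/a$ has modulus one. Since $aH^2=H^2$,

$$\Theta H^2=z^{p+1}H^2/\hat f_p\subset zH^2 .$$

Hence the orthogonal complement of $\hat f_p\,{\rm span}\{z^k:|k|\le p\}$ is the orthogonal sum of $\Theta H^2$ and its complex conjugate. By evenness, for every $q\in\mathcal T_p$,

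$$r:=(h-\hat h_p)\hat f_p=2\,{\rm Re}\big[\Theta\,\Pi_+\{\bar\Theta\,(h-q)\hat f_p\}\big].\tag{2.6}$$

Kolmogorov's inequality states that $\int|\Pi_+u|^{1/2}\le C(\int|u|)^{1/2}$, with an absolute constant (Zygmund, 1959, Ch. VII). Take $q=q_M^-$ and use (2.2). For $p\ge M$ this yields

$$\int|r|^{1/2}\le C\Big\{\int(q_M^+-q_M^-)\hat f_p\Big\}^{1/2}=C\Big\{\int(q_M^+-q_M^-)I_n\Big\}^{1/2}.$$

Equation (2.2) with $q=1/\hat f_p$ also gives $\int I_n/\hat f_p=2\pi$. Put $d=\hat h_p-h$. By Hölder's inequality with exponents $2,4,4$,

$$\int|d|^{1/4}I_n^2=\int|r|^{1/4}(I_n/\hat f_p)^{1/4}I_n^{7/4}\le C\Big\{\int(q_M^+-q_M^-)I_n\Big\}^{1/4}\Big(\int I_n^7\Big)^{1/4}.\tag{2.7}$$

We have $d^2+2hd\ge\frac12d^2-C|d|^{1/4}$ pointwise, as is seen by treating $|d|\ge4\sup|h|$ and $|d|<4\sup|h|$ separately. Therefore

$$\hat v_p-\hat v_{\rm np}\ge\tfrac12\hat\kappa_p-\eta_{n,M},$$

where $\eta_{n,M}$ is a constant multiple of the right side of (2.7). Since $\max(x-\kappa,0)+\kappa/2\ge x/2$, we obtain (2.5). Finally ${\rm E}\,\eta_{n,M}^2\le C\varepsilon_M^{1/2}$ by Cauchy–Schwarz, and the last claim holds because $I_n$ is a bounded function. ∎

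In particular $\liminf_{p\to\infty}S_p\ge S_\infty$, so $\hat p$ is well defined also for $m=\infty$. Since $S_{\hat p}\le0$, we have $n\hat b_{\hat p}^2\le2\eta_{n,0}$. Thus

$$\sup_{n,m}{\rm E}\,(\sqrt n\,\hat b_{\hat p})^4<\infty.\tag{2.8}$$

## 3. The limit experiment

By *model conditions* we mean that $g$ is an AR($p_0$) density and that $b_p\ne0$ for all $p<p_0$.

For $p\ge p_0$ we then have $f_p=g$. The $h_p$ are therefore projections on increasing subspaces of the single space $L^2(g^2d\omega)$, and

$$t_p:=\kappa_p=v_{\rm np}-v_p$$

decreases, not necessarily strictly, to $t_\infty=0$. Let $B$ be a standard Brownian motion, and define

$$L(t)=\max\{B(t)^2-2t,\,-t\},\qquad\mathcal G_m=\{t_p:p_0\le p\le m\}\cup\{0\}.$$

Let $\tau_m$ minimise $L$ over the compact set $\mathcal G_m$. It is almost surely unique. Indeed, for $s<t$, the conditional law of $L(t)$ given the path up to time $s$ has its only atom at $-t<L(s)$.

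**Proposition 2.** *Assume model conditions. Let the maximal orders $m_n$ tend to $m\in\{p_0,p_0+1,\dots,\infty\}$, with $m_n=\infty$ permitted. Then*

$$\sqrt n(\hat\mu_{\rm FIC}-\mu)\to_dX_0+B(t_{p_0})-B(\tau_m),$$

*where $X_0\sim{\rm N}(0,v_{p_0})$ is independent of $B$, and the second moments converge. Moreover, $P(\hat p\ge p_0,\ t_{\hat p}=t)\to P(\tau_m=t)$ for each $t\in\mathcal G_m$.*

*Proof.* For $p<p_0$ we have $S_p\to_p\infty$. For $p,p'\ge p_0$, orthogonality gives

$$4\pi\int(h-h_p)(h-h_{p'})g^2=\min(t_p,t_{p'}),\qquad\int h_{p_0}(h-h_p)g^2=0 .$$

By (2.1), (2.3) and (2.4), jointly for finitely many $p\ge p_0$,

$$\big(\sqrt n(\hat\mu_p-\mu),\,S_p\big)\to_d\big(X_0+B(t_{p_0})-B(t_p),\,L(t_p)\big).$$

Orders with equal $t_p$ have the same limit. The continuous mapping theorem thus gives the distributional claims for finite $m$.

Now let $m=\infty$. If $t_k=0$ for some finite $k$, then $h\in\mathcal T_k$ almost everywhere. All orders $p\ge k$ then reproduce the nonparametric estimate and its score, and we are back in the finite case.

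Otherwise, the event that $B(t_p)^2<t_p$ for infinitely many $p$ has probability at least $P(\chi_1^2<1)$. By Blumenthal's zero–one law it has probability one. Hence $L(\tau_\infty)<0$, and $\tau_M=\tau_\infty$ for all large $M$, almost surely. By (2.5), for any $\delta>0$, the probability that the maximal orders $m_n$ and $M$ lead to different selections has upper limit at most

$$P\{L(\tau_M)\ge-\delta\}+\delta^{-2}\sup_n{\rm E}\,\eta_{n,M}^2 .$$

Let $M\to\infty$ and then $\delta\to0$. Convergence of second moments follows from (2.8). ∎

**Remark 1.** If $t_{p_0}>0$, the event $\tau_m=t_{p_0}$ is implied by $B(t_{p_0})^2\le t_{p_0}$, and it implies $B(t_{p_0})^2\le2t_{p_0}$. Its probability is therefore between $0.682$ and $0.843$, for every $m$.

## 4. Risk of the selected estimator

**Proposition 3.** *Under the conditions of Proposition 2, the bound (1.2) holds. It is an equality if and only if no order $p$ with $p_0<p\le m$ has $v_{p_0}<v_p<v_{\rm np}$.*

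*Proof.* Let $\mathcal G$ be a finite set of times containing $0$, with largest element $T>0$ and second largest element $t$. Let $\tau$ minimise $L$ over $\mathcal G$, and put $R(\mathcal G)={\rm E}\{B(T)-B(\tau)\}^2$. We prove that

$$R(\mathcal G)\le\rho T-0.0004\min(t,T-t),\tag{4.1}$$

with equality when $t=0$.

This suffices. By Proposition 2 the limiting risk is $v_{p_0}+R(\mathcal G_m)$, with $T=v_{\rm np}-v_{p_0}$, and the case $T=0$ is trivial. For $m=\infty$, dominated convergence gives $R(\mathcal G_M)\to R(\mathcal G_\infty)$, while the right side of (4.1) eventually does not depend on $M$.

We use induction on the size of $\mathcal G$, and scale so that $T=1$. Write $X=B(1)$. For $\mathcal G=\{0,1\}$ we have $R={\rm E}(X^2;X^2>2)=\rho$.

For a larger set, let $\sigma$ minimise $L$ over $\mathcal G\setminus\{1\}$, and put

$$s=1-t,\qquad V=B(t),\qquad W=B(\sigma),\qquad\mathcal E=\{X^2>1+s\}.$$

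The induction hypothesis gives ${\rm E}(V-W)^2\le\rho t$. Outside $\mathcal E$ we have $L(1)\le-t\le L(\sigma)$, so that $\tau=1$. Consequently

$$R(\mathcal G)\le{\rm E}\{(X-W)^2;\mathcal E\}.\tag{4.2}$$

We bound this in two ways, according to the size of $t$. All decimal constants below come from values of central chi-squared distribution functions and densities.

*Step 1: the case $s\le0.4$.* Independence of increments gives ${\rm E}(X-W)^2\le s+\rho t$. Since $1-\rho<0.4276$, it is enough to prove

$${\rm E}\{(X-W)^2;\mathcal E^c\}\ge0.428\,s.\tag{4.3}$$

We use the argument behind the van Trees inequality; compare Gill and Levit (1995). Let

$$k(x)=(1+s-x^2)_+,\qquad\bar k={\rm E}\,k(X),\qquad w={\rm E}(X^2;\mathcal E^c)=P(\chi_3^2\le1+s).$$

The variable $D=k(X)(X-V)/s-k'(X)$ vanishes on $\mathcal E$. Given the path up to time $t$, we have $X\sim{\rm N}(V,s)$, and integration by parts yields

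$${\rm E}\{(X-W)D\}=\bar k,\qquad{\rm E}D^2={\rm E}\,k(X)^2/s+4w.$$

Integration by parts for $X\sim{\rm N}(0,1)$ gives ${\rm E}\{X^2k(X)\}=\bar k-2w$, whence ${\rm E}\,k(X)^2=s\bar k+2w$. By Cauchy–Schwarz,

$${\rm E}\{(X-W)^2;\mathcal E^c\}\ge\frac{s\,\bar k^2}{s\bar k+(2+4s)w}.$$

Now $\bar k\ge{\rm E}(1+s-X^2;X^2\le1.4)\ge0.468+0.763s$. The $\chi_3^2$ density has its maximum at $1$, so $w\le0.199+0.242s$. It follows that

$$\bar k(\bar k-0.428s)-0.428(2+4s)w\ge0.048-0.034s-0.159s^2.$$

The right side is positive for $s\le0.4$, which proves (4.3).

*Step 2: a correlation inequality.* Put $\Gamma=2VW-W^2=V^2-(V-W)^2$. We claim that

$${\rm E}(\Gamma\mid V^2)\ge0\qquad\text{on }\{V^2>t\}.\tag{4.4}$$

Let $0=u_0<\dots<u_r=t$ be the points of $\mathcal G\setminus\{1\}$, and put $\Delta_i=u_i-u_{i-1}$. Write $B(u_i)=\epsilon_iZ_i$, with $Z_i=|B(u_i)|$ and signs $\epsilon_i$. If $\sigma$ is $0$ or $t$, then $\Gamma\ge0$. Fix therefore $0<j<r$.

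The Gaussian density shows that, given all the $Z_i$, the products $\epsilon_{i-1}\epsilon_i$ for $i\ge2$ are independent, with means $\tanh(Z_{i-1}Z_i/\Delta_i)$. This is the familiar Ising description of Gaussian signs; see e.g. Lupu and Werner (2016). The conditional mean of $\epsilon_j\epsilon_r$ is thus

$$T_j=\prod_{i>j}\tanh(Z_{i-1}Z_i/\Delta_i).$$

Let $\mathcal F$ be generated by $Z_1,\dots,Z_j$ and $Z_r$. The same formula, with the intermediate times deleted, gives ${\rm E}(T_j\mid\mathcal F)=\tanh\{Z_jZ_r/(t-u_j)\}$.

Given $\mathcal F$, the density of $(Z_{j+1},\dots,Z_{r-1})$ is a product of functions of one variable and of factors $\cosh(z_{i-1}z_i/\Delta_i)$. Its logarithm therefore has nonnegative mixed second derivatives. Under such a density, increasing functions are nonnegatively correlated. This is the FKG inequality; see Karlin and Rinott (1980). Both $T_j$ and the indicator of $\{\sigma=u_j\}$ are increasing in these variables. Hence

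$${\rm E}(\Gamma\,1_{\{\sigma=u_j\}}\mid\mathcal F)\ge\Big\{2Z_jZ_r\tanh\Big(\frac{Z_jZ_r}{t-u_j}\Big)-Z_j^2\Big\}P(\sigma=u_j\mid\mathcal F).$$

Suppose that $Z_r^2>t$ and that the last probability is positive. Then $Z_j^2-2u_j\le L(u_j)\le L(t)=Z_r^2-2t$, so $Z_j\le Z_r$. The hyperbolic tangent is at least $\tanh(Z_j/Z_r)\ge Z_j/(2Z_r)$, and the expression in braces is nonnegative. Taking conditional expectations given $Z_r$ and summing over $j$ proves (4.4).

*Step 3: the case $t\le0.6$.* Write $\bar F_d(x;\lambda)=P\{\chi_d^2(\lambda)>x\}$ for the noncentral chi-squared tail, and $\bar F_d(x)$ when $\lambda=0$. Put $\ell=t/s\le1.5$, so that $(1+s)/s=\ell+2$. Then

$$P(\mathcal E\mid V)=\beta:=\bar F_1(\ell+2;V^2/s),\qquad{\rm E}(X1_{\mathcal E}\mid V)=V\alpha,\quad\alpha:=\bar F_3(\ell+2;V^2/s).$$

The second formula uses the identity ${\rm E}\{Z\varphi(Z^2)\}=\nu\,{\rm E}\,\varphi\{\chi_3^2(\nu^2)\}$ for $Z\sim{\rm N}(\nu,1)$. We have $\alpha\ge\beta$, and the Markov property turns (4.2) into

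$$R(\mathcal G)\le P(\chi_3^2>2-t)-{\rm E}\{\alpha\Gamma+(\alpha-\beta)W^2\}.\tag{4.5}$$

We need the two bounds

$$2\alpha-\beta\ge0.58\ \text{ always},\qquad\alpha\ge\tfrac12\ \text{ on }\{V^2>t\}.\tag{4.6}$$

For the first, $2\alpha-\beta$ is a Poisson mixture of the numbers $2\bar F_{3+2j}(x)-\bar F_{1+2j}(x)$, with $x=\ell+2\in[2,3.5]$. For $j=0$ this number decreases in $x$ and equals $0.5801\ldots$ at $3.5$. For $j\ge1$ it is at least $\bar F_5(3.5)=0.623\ldots$.

For the second, $\alpha\ge\bar F_3(\ell+2;\ell)$ when $V^2>t$. The derivative of this lower bound in $\ell$ is the $\chi_5^2(\ell)$ density minus the $\chi_3^2(\ell)$ density, both at $\ell+2$. With $z^2=\ell(\ell+2)$, the ratio of these densities is $(z\coth z-1)/\ell$. The ratio is at most one, since $\sinh z\ge z$ gives $z\coth z\le\sqrt{1+z^2}=\ell+1$. So $\bar F_3(\ell+2;\ell)$ decreases on $(0,\infty)$, and its limit is $\frac12$ by the central limit theorem. This proves (4.6).

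Let $c_1=P(\chi_3^2\le1)=0.1987\ldots$ and $c_2=P(1<\chi_3^2\le2)=0.2288\ldots$, so that $c_1+c_2=1-\rho$.

On $\{V^2\le t\}$ we have $\sigma=t$, $W=V$ and $\Gamma=V^2$. Since ${\rm E}(V^2;V^2\le t)=c_1t$, this event contributes at least $0.58c_1t$ to the expectation in (4.5).

The induction hypothesis gives ${\rm E}\,\Gamma\ge(1-\rho)t$, and so ${\rm E}(\Gamma;V^2>t)\ge c_2t$. By (4.4) and (4.6), the event $\{V^2>t\}$ contributes at least $c_2t/2$.

Finally $P(\chi_3^2>2-t)\le\rho+c_2t$, because the density decreases on $[1,2]$. Altogether,

$$R(\mathcal G)\le\rho-(0.58c_1-\tfrac12c_2)\,t\le\rho-0.0007\,t.$$

This completes the induction. ∎

Under model conditions, the FIC thus keeps at least 42.7% of the variance reduction that knowledge of the true model would bring, however many orders are tried. This applies to covariances at given lags as well as to band power.

## 5. How often is a large model selected?

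We first recall some facts about the Ornstein–Uhlenbeck process $e^{u/2}B(e^{-u})$. It is stationary and reversible, with standard normal marginal $\gamma$ and generator $\frac12(\partial_x^2-x\partial_x)$. Let $P_u$ be its semigroup, and let $P_u^c$ be the semigroup of the process killed on hitting $[-c,c]$. We let both act on the even functions in $L^2(\gamma)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$.

By Sturm–Liouville theory, $P_u^c$ is compact and self-adjoint for $u>0$, with a simple largest eigenvalue $e^{-\theta(c)u}$. Here $\theta(c)$ is the smallest positive root of $D_{2\theta}(c)=0$, and is smooth and strictly increasing in $c$. The eigenfunction is proportional to $e^{x^2/4}D_{2\theta(c)}(|x|)1_{\{|x|>c\}}$. It is positive for $|x|>c$ and has polynomial growth. See Uchiyama (1980) and Denisov et al. (2025, Section 2) for these functions.

Write $\theta=\theta(\sqrt2)$, and let $\psi\ge0$ be the corresponding eigenfunction with $\|\psi\|=1$. The Hermite polynomials $x^2-1$ and $x^3-3x$ show that $\theta(1)=1$ and $\theta(\sqrt3)=\frac32$. Hence $1<\theta<\frac32$; numerically $\theta\approx1.269$. For $0\le\xi\le1$ put

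$$\Psi(x,\xi)=(1-\xi/2)^\theta\,\psi\big(x/\sqrt{1-\xi/2}\big),$$

and define

$$\xi_*=-\min_{0\le t\le1}L(t),\qquad\Lambda=\frac{{\rm E}\,\Psi(B(1),\xi_*)}{{\rm E}\,\Psi(B(1),0)}.\tag{5.1}$$

**Proposition 4.** *Assume model conditions. Let $h$ be twice continuously differentiable on each of finitely many pieces, up to their endpoints, and have at least one jump. There is then a constant $C_0\in(0,\infty)$, depending on $g$ and $h$, with the following properties.*

*(i) For a fixed maximal order $m\ge p_0$, the limit $\pi_m=\lim_nP(\hat p=\infty)$ exists, and $\pi_m\sim C_0m^{-\theta}$ as $m\to\infty$.*

*(ii) If $m_n\to\infty$, with $m_n=\infty$ permitted, then both $\liminf_nP(\hat p>k)$ and $\limsup_nP(\hat p>k)$ are asymptotic to $\Lambda C_0k^{-\theta}$ as $k\to\infty$. Furthermore $1<\Lambda<\infty$.*

*Proof. Step 1: the times $t_p$.* Let $h$ have jumps $J_1,\dots,J_r$ at the points $\omega_1,\dots,\omega_r$ of $(0,\pi)$, and let $a$ be the true autoregressive polynomial. Formula (2.6), with $g$ in place of $\hat f_p$ and with $q=0$, gives

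$$t_p=16\pi^2\sum_{k>p}|c_k|^2,$$

where the $c_k$ are the Fourier coefficients of $hg\,a/\bar a$. Two integrations by parts give

$$c_k=\frac1{2\pi ik}\sum_xw_xe^{-ikx}+O(k^{-2}).$$

The sum is over the $2r$ points $x=\pm\omega_j$, and $|w_{\pm\omega_j}|=|J_j|g(\omega_j)$. By summation by parts, the cross terms contribute $O(p^{-2})$ to $t_p$. Hence

$$t_p=\frac8p\sum_{j=1}^rJ_j^2g(\omega_j)^2+O(p^{-2}),\qquad\delta_p:=\log\frac{t_{p-1}}{t_p}=O(1/p).\tag{5.2}$$

In particular all $t_p$ are positive, and $\sum_p\delta_p^{4/3}<\infty$.

*Step 2: a bound for one transition.* Let $A=\{x:|x|>\sqrt2\}$ and $Q_\delta=1_AP_\delta1_A$. We claim that

$$\|Q_\delta\|\le\exp(-\theta\delta+C\delta^{4/3}).\tag{5.3}$$

Since $\|Q_\delta\|\le1$, only small $\delta$ need attention. Take $c=\sqrt2-\delta^{1/3}$. The operator $1_A(P_\delta-P_\delta^c)1_A$ has a nonnegative kernel, symmetric with respect to $\gamma$. It accounts for paths which reach $[-c,c]$ and are back in $A$ at time $\delta$. By the strong Markov property, its row sums are at most $P(\sqrt\delta\,|B(1)|>\delta^{1/3})=O(\delta^2)$. The Schur test gives the same bound for its norm. Thus $\|Q_\delta\|\le e^{-\theta(c)\delta}+O(\delta^2)$, and $\theta(c)\ge\theta-C\delta^{1/3}$ proves (5.3).

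*Step 3: proof of (i).* Put $U_p=B(t_p)/\sqrt{t_p}$ and

$$F_k(x)=(t_{p_0}/t_k)^\theta\,P(U_p\in A\text{ for }p_0\le p\le k\mid U_k=x).$$

By reversibility, $F_{p_0}=1_A$ and $F_k=e^{\theta\delta_k}Q_{\delta_k}F_{k-1}$. For $j\le k$ and $u=\log(t_j/t_k)$ it follows that

$$\|F_k\|\le\exp\Big(C\sum_{p>j}\delta_p^{4/3}\Big)\|F_j\|,\qquad e^{\theta u}P_u^{\sqrt2}F_j\le F_k\le e^{\theta u}P_uF_j.\tag{5.4}$$

The first inequality shows that the $F_k$ are bounded in $L^2(\gamma)$. They are also bounded in $L^3(\gamma)$. Indeed, for large $k$ we can choose $j$ with $1\le u\le2$, and $P_u$ is a contraction from $L^2(\gamma)$ to $L^3(\gamma)$ when $e^u\ge2$ (Nelson, 1973).

By the lower bound in (5.4), $\zeta_k=\langle F_k,\psi\rangle$ is nondecreasing. It therefore has a limit $\zeta\in(0,\infty)$. For fixed $j$, that lower bound converges to $\zeta_j\psi$ in $L^2(\gamma)$ as $k\to\infty$. Letting $j\to\infty$ afterwards, we get $\|(\zeta\psi-F_k)_+\|\to0$.

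Since also $\langle F_k-\zeta\psi,\psi\rangle\to0$, we have $\langle|F_k-\zeta\psi|,\psi\rangle\to0$. Both $F_k$ and $\psi$ vanish outside $A$, and $\psi>0$ on $A$. So $F_k\to\zeta\psi$ in measure, and the $L^3$ bound gives

$$F_k\to\zeta\psi\quad\text{in }L^2(\gamma).\tag{5.5}$$

By Proposition 2,

$$\pi_m=P(\tau_m=0)=(t_m/t_{p_0})^\theta\langle F_m,1\rangle\sim\zeta\langle\psi,1\rangle(t_m/t_{p_0})^\theta .$$

Together with (5.2), this proves (i).

*Step 4: shifted boundaries.* For $0\le\xi\le1$ let

$$H_k(x,\xi)=(t_{p_0}/t_k)^\theta\,P\{B(t_p)^2>2t_p-\xi t_k\text{ for }p_0\le p\le k\mid U_k=x\}.$$

Fix $\xi$ and put $s_p=t_p-\xi t_k/2$ for $p_0\le p\le k$. Define $F_{k,j}$ in the same way as $F_j$, but from the times $s_p$. Brownian increments are stationary, so

$$H_k(x,\xi)=(t_{p_0}/s_{p_0})^\theta(1-\xi/2)^\theta\,F_{k,k}\big(x/\sqrt{1-\xi/2}\big).$$

We have $\log(s_{p-1}/s_p)\le2\delta_p$. Thus (5.4) and the $L^3$ bound hold for these arrays too, with constants independent of $k$. For fixed $j$, strong continuity of the semigroup gives $F_{k,j}\to F_j$ in $L^2(\gamma)$. Apply (5.4), let $k\to\infty$, and then let $j\to\infty$ using (5.5). The result is

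$$\limsup_k\|F_{k,k}\|\le\zeta\le\liminf_k\langle F_{k,k},\psi\rangle .$$

Hence $F_{k,k}\to\zeta\psi$ in $L^2(\gamma)$, and by interpolation in $L^{5/2}(\gamma)$.

A centred normal law with variance in $[1,2]$ has a density with respect to $\gamma$ which is at most $e^{x^2/4}$, a function in $L^{5/3}(\gamma)$. Hölder's inequality therefore gives $H_k(\cdot,\xi)\to\zeta\Psi(\cdot,\xi)$ in $L^1(\gamma)$.

The function $H_k$ is nondecreasing in $\xi$. The function $\Psi$ is continuous, with polynomial growth in $x$ uniformly in $\xi$. Bracketing $\xi$ between the points of a fine partition of $[0,1]$, we obtain

$$\sup_{0\le\xi\le1}|H_k(\cdot,\xi)-\zeta\Psi(\cdot,\xi)|\to0\quad\text{in }L^1(\gamma).\tag{5.6}$$

*Step 5: proof of (ii).* Let $\xi_k=-t_k^{-1}\min_{p\ge k}L(t_p)$, which lies in $[0,1]$. Almost surely, $\tau_\infty<t_k$ exactly when $L(t_p)>-\xi_kt_k$ for all $p_0\le p\le k$. For these $p$ we have $-t_p\le-\xi_kt_k$, so the condition is the same as $B(t_p)^2>2t_p-\xi_kt_k$. Since $\xi_k$ depends only on the path up to time $t_k$, the Markov property gives

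$$P(\tau_\infty<t_k)=(t_k/t_{p_0})^\theta\,{\rm E}\,H_k(U_k,\xi_k).$$

The mesh of $\{t_p/t_k:p\ge k\}$ in $[0,1]$ tends to zero. By scaling and continuity of paths, $(U_k,\xi_k)\to_d(B(1),\xi_*)$. Each $U_k$ has law $\gamma$, so (5.6) yields $P(\tau_\infty<t_k)\sim\Lambda\pi_k$. Consecutive distinct times have ratio tending to one, so also $P(\tau_\infty\le t_k)\sim\Lambda\pi_k$. By Proposition 2, the lower and upper limits in (ii) lie between these two probabilities.

Finally, $\Lambda<\infty$ by the polynomial growth of $\Psi$. By (5.6), $\Psi$ is nondecreasing in $\xi$. The event $\{B(1)^2\le2,\ L(1)>-\xi_*\}$ has positive probability, and on it $\Psi(B(1),0)=0<\Psi(B(1),\xi_*)$. Hence $\Lambda>1$. ∎

**Remark 2.** In case (ii) the selected orders form a tight sequence. Since $1<\theta<2$, each of its limit laws has finite mean and infinite variance. If the $t_p$ are distinct, there is a single limit law, by Proposition 2. An example is white noise with the band $|\omega|\le\omega_1$ and $\omega_1/\pi$ irrational, where $t_p=16g^2\sum_{k>p}k^{-2}\sin^2(k\omega_1)$.

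## 6. Performance outside model conditions

HHJ observe that the periodogram eventually wins against a fixed list of biased models. With all orders admitted, this conclusion holds for the estimate but can fail for the selected model.

**Proposition 5.** *Let $g$ and $h$ be as in Section 2.*

*(i) If $b_p\ne0$ for every finite $p$, then $n\,{\rm E}(\hat\mu_{\rm FIC}-\hat\mu_{\rm np})^2\to0$ for any sequence of maximal orders. The limiting risk is then $v_{\rm np}$.*

*(ii) If $h$ is as in Proposition 4 and $m=\infty$, then $P(\hat p=\infty)=0$ for every $n$.*

*Proof.* In case (i), $S_p\to_p\infty$ for each finite $p$. For any $M$ we thus have $\hat p\ge M$ with probability tending to one, and then $n\hat b_{\hat p}^2\le2\eta_{n,M}$ by (2.5). So $n\hat b_{\hat p}^2\to_p0$, and (2.8) gives convergence in mean.

For (ii), a real polynomial with a zero on the unit circle shares that zero with its reversal. For $\sum_ty_tz^{t-1}$ this is a nontrivial algebraic condition on the data, and it has probability zero. Almost surely, then, $I_n$ is the spectral density of an invertible moving average, whose AR($\infty$) coefficients decay geometrically.

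Fix such a series. For large $p$, Baxter's (1962) inequality bounds the $\ell^1$ distance between the Yule–Walker coefficients of order $p$ and the AR($\infty$) coefficients by a constant times the $\ell^1$ tail of the latter beyond lag $p$. Hence $\sup|\hat f_p-I_n|=O(\lambda^p)$ for some $\lambda<1$. It follows that $\hat b_p=O(\lambda^p)$, that the $\hat h_p$ are bounded in $L^2(d\omega)$, and that

$$\hat v_{\rm np}-\hat v_p=2\pi\int(h-\hat h_p)^2\hat f_p^2+O(\lambda^p).$$

By the calculation leading to (5.2), the squared distance from $h$ to $\mathcal T_p$ in $L^2(d\omega)$ is of exact order $1/p$. The integral above is therefore at least a positive multiple of $1/p$. Thus $S_p<0$ for all large $p$. ∎

## 7. Concluding remarks

### 7.1. Other nested sequences of models

Inequality (4.1) involves only Brownian motion. It therefore applies also to the limit experiment of the parametric FIC with truncated squared bias, given in Cunen and Hjort (2020, Section 2). Suppose that the candidates form a nested chain from the narrow to the wide model, and that the narrow model holds. In their notation, the estimated biases $\omega^{\rm t}(I-G_S)D$ are then distributed as a Brownian motion evaluated at their variances. The risk after selection is consequently at most $\tau_0^2+\rho\,\omega^{\rm t}Q\omega$, for a chain of any length.

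### 7.2. Smoother focus functions

Steps 2–5 of the proof of Proposition 4 use only that all $t_p$ are positive and that $\sum\delta_p^{4/3}<\infty$. Under model conditions, any $h$ with these properties has $\pi_m$ asymptotic to a positive multiple of $(v_{\rm np}-v_m)^\theta$, and the ratio $\Lambda$ is unchanged.

### 7.3. Limitations

Our risk results hold for a fixed $g$. They do not say that additional orders are harmless under local misspecification, and pointwise limits after selection need not be uniform (Leeb and Pötscher, 2005). In Proposition 4 the sample size tends to infinity before $m$ or $k$ does. We have not treated nonlinear focus parameters, or an order below $p_0$ which happens to be unbiased for $\mu$.
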